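# Model Selection in Linear Bandits Is Free for Almost All Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear bandit with a fixed finite action set can be solved with regret $\widetilde O(\sqrt{d_\star T})$ when its intrinsic dimension $d_\star$ is known. Zhu and Nowak (2022) proved that no algorithm attains this bound for all $d_\star$ at once. We show that the obstruction is confined to an exponentially small set of reward parameters. On every finite action set, one algorithm has regret $\widetilde O(\sqrt{d_\star T})$ for every $d_\star$ and all but an $e^{-\sqrt{d_\star}}$ fraction of the parameters, while remaining Pareto optimal in the worst case. The exponent $\sqrt{d_\star}$ is sharp. More generally, we determine, up to logarithmic factors, the full trade-off between regret, dimension and the measure of the exceptional set. The known Pareto frontier is the extreme case in which no exception is allowed.

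## 1 INTRODUCTION

In supervised learning, not knowing which of several nested hypothesis classes is correct costs little more than a logarithmic factor. Bandit feedback is less forgiving. A learner can rule out a large class only by trying the actions that this class might favor, and such trials are wasted when a small class is correct.

The linear version of the problem is due to Foster et al. (2019). Rewards are linear in $d$ features, only the first $d_\star$ features matter, and $d_\star$ is unknown. For a fixed finite action set, Zhu and Nowak (2022) found the worst-case price of this ignorance. Regret $B$ in dimension one forces regret $\Omega(\min\{T,d_\star T/B\})$ in dimension $d_\star$. Thus an algorithm that is optimal on the simplest class suffers $d_\star\sqrt T$ in place of the oracle rate $\sqrt{d_\star T}$. Existing algorithms respond in two ways.

1. **Paying the Price.** LinUCB++ (Zhu and Nowak, 2022) and Smooth Corral (Pacchiano et al., 2020) attain the worst-case frontier. Their guarantees charge the extra factor $\sqrt{d_\star}$ to every instance.

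2. **Assuming Favorable Geometry.** Test-based methods need well-conditioned random features (Foster et al., 2019; Chatterji et al., 2020), or pay polynomially in the ambient dimension and in the inverse of the smallest nonzero coefficient (Ghosh et al., 2021).

Neither approach tells us how widespread the difficulty is. The hard instances of Zhu and Nowak hide one large coefficient among many zeros, but other action sets might make ordinary parameters hard as well. We prove that none does. For every finite action set, every $d_\star$ and every $u\ge1$, a single algorithm has regret

$$\widetilde O\Big(\big(\sqrt{d_\star}+\min\{u,d_\star\}\big)\sqrt T\Big)\tag{1}$$

outside a set of parameters of measure $e^{-u}$. The measure can be Gaussian, or uniform on a sphere, with unknown scale. The algorithm does not need to identify $d_\star$, which may be impossible when features are weak or nearly collinear.

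### 1.1 Contribution and Outline

- Section 2 defines the regret profile, which records the regret that remains after a set of measure $e^{-u}$ is discarded.
- Section 3 proves that typical regret $B$ in dimension $k$ forces regret $T\min\{u\sqrt k,d_\star\}/B$ on a set of measure $e^{-u}$ in dimension $d_\star$, up to logarithms and the trivial cap $T$.
- Section 4 gives a polynomial-time algorithm that matches this bound for all dimensions and all $u$ simultaneously. It yields (1), a smoothed analysis, and an extension to anisotropic parameters.

### 1.2 Other Related Work

**Limits of Adaptation.** Worst-case impossibility results are also known for a favored arm (Lattimore, 2015), unknown smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019) and nested policy classes (Marinov and Zimmert, 2021). They do not measure the set of hard instances.

**Adaptation for Typical Instances.** The idea of restoring adaptivity by removing a small set of parameters comes from the theory of confidence sets (Giné and Nickl, 2010; Szabó et al., 2015). Gur et al. (2022) use the related self-similarity condition in smooth contextual bandits. Such conditions rely on a known multiresolution structure, which an arbitrary action set lacks. For an unknown Gaussian prior from a finite list, the bounds given and surveyed by Sandberg and Chehreghani (2025) grow polynomially with the length of the list. They also involve the largest, or an averaged, complexity of its members.

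**Techniques.** We use phased elimination (Lattimore and Szepesvári, 2020), greedy variance reduction and its log-determinant analysis (Srinivas et al., 2010), and comparison of estimators in the manner of Lepski (1991). Residual tests that cost the square root of the dimension are classical (see Baraud, 2002), and Foster et al. (2019) exploit this saving for bandit model selection. Our simulation of Gaussian noise is in the spirit of the rejection kernels of Brennan et al. (2018).

## 2 PROBLEM SETTING

The action set $\mathcal A\subset\mathbb R^d$ consists of $K$ vectors of norm at most one, and the horizon $T\ge2$ is known. Pulling $a$ returns $f_\theta(a)=\langle a,\theta\rangle$ plus independent, centered, 1-sub-Gaussian noise. The expected regret is

$$R_T(\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}f_\theta(a)-f_\theta(A_t)\Big).$$

We call $\theta$ *admissible* if $\max_a|f_\theta(a)|\le1$ and $\|\theta\|\le T$. This includes the usual case $\|\theta\|\le1$.

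From now on $m$ denotes the intrinsic dimension. We identify $\mathbb R^m$ with the span of the first $m$ coordinates and let $P_m$ be the projection onto it, with $P_0=0$ and $P_m=I$ for $m\ge d$. Sets of parameters are measured by

$$\mu_{m,s}=\mathcal N(0,sP_m),\qquad 0<s\le1.$$

The learner knows neither $m$ nor $s$. We put $L=\lceil C_0\log(2KT)\rceil$ for a sufficiently large absolute constant $C_0$. The notation $\widetilde O$ hides fixed powers of $L$.

**Definition 1.** The *regret profile* $\mathcal R(m,u)$ of an algorithm is the least $B$ such that

$$\mu_{m',s}\{\theta\text{ admissible}:R_T(\theta)>B\}\le e^{-u}$$

for all $m'\le m$, all $s\in(0,1]$, all noise laws, and all action sets with $K\le T^2$. In statements about profiles, $L$ is evaluated at $K=T^2$.

The profile is nondecreasing in both arguments and is at most $2T$. We call $\mathcal R(m,1)$ the *typical regret*. Larger values of $u$ move the profile toward the worst case.

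## 3 LOWER BOUND AND THE THREE-WAY TRADE-OFF

**Theorem 1.** *Let $L^3\le m\le T$ and $u\ge L^3$. Every algorithm satisfies*

$$\mathcal R(m,u)\ge\sqrt{mT}/L.\tag{2}$$

*Moreover, for every integer $1\le k\le m/2$ with $\sqrt k\le u$,*

$$\mathcal R(m,u)\ge\frac{T}{L^7}\min\Big\{1,\ \frac{\min\{u\sqrt k,\,m\}}{\mathcal R(k,1)}\Big\}.\tag{3}$$

**Interpretation of Theorem 1.** At $u=m$, (3) has the form of the lower bound of Zhu and Nowak (2022), although it assumes only a typical guarantee in the smaller class. At $k=1$, it shows that (1) is optimal, up to logarithms and the cap $T$, among algorithms with typical regret $\widetilde O(\sqrt T)$ in dimension one. In particular, for $m=T^\alpha$ with $0<\alpha<1$ and any fixed $\delta>0$, the oracle rate cannot hold with exceptional measure $\exp(-m^{1/2+\delta})$.

The quantity $u\sqrt k$ has a simple origin. An event of measure $e^{-u}$ can lift one coefficient about $\sqrt u$ standard deviations above the others. An arm that is better by $\Delta$ is then accompanied by a background of size $\Delta/\sqrt u$ on other arms. Detecting this background behind a $k$-dimensional model can take $u\sqrt k/\Delta^2$ pulls, while searching for the arm directly takes $m/\Delta^2$. Appendix A shows that adaptive sampling cannot beat the better of these two strategies.

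## 4 OPTIMALITY THROUGH AUDITING

Our algorithm maintains an active set $S$, an accuracy $\varepsilon$ and a working dimension $k$. It fits the $k$-dimensional model and audits the fit before eliminating any arm. Let $\Sigma_j$ be the matrix indexed by arms with entries $\langle P_ja,P_ja'\rangle$. We need three primitives.

**Measurements.** To *measure $a$ at precision $\sigma\le1$* is to obtain a sample from $\mathcal N(f_\theta(a),\sigma^2)$. Lemma 2 does this, with negligible error, using $\widetilde O(\sigma^{-2})$ pulls.

**Greedy Designs.** Let $C\succeq0$ be indexed by $S$, and let $\tau>0$. For a sequence $X=(x_1,\dots,x_n)$ of arms, define

$$\operatorname{var}(a\mid X)=\min_{w\in\mathbb R^n}\big\{c^\top Cc+\tau^2\|w\|^2\big\},\qquad\text{where } c=e_a-\sum_iw_ie_{x_i}.$$

The procedure $\mathrm{Greedy}(C,\tau)$ starts from the empty sequence. While some $a\in S$ has $\operatorname{var}(a\mid X)>\tau^2$, it appends the first such arm. At termination, the minimizers $w_a$ and the corresponding vectors $c_a$ satisfy

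$$\|w_a\|\le1,\qquad c_a^\top Cc_a\le\tau^2\qquad(a\in S).\tag{4}$$

The *estimate from $(C,\tau)$* measures each arm of $X$ at precision $\varepsilon/L$, obtaining a vector $z$, and returns $a\mapsto\langle w_a,z\rangle$. Its bias at $a$ is $-\langle c_a,f_\theta\rangle$.

**The Record.** Some measurements are stored in a *record* $(\Phi,y)$. A measurement $z$ of arm $x$ at precision $\sigma$ adds the row $x/\sigma$ to $\Phi$ and the entry $z/\sigma$ to $y$. Let $\widehat\theta_{m,s}$ be the minimizer in

$$E_{m,s}=\min_{\theta\in\mathbb R^m}\big\{\|y-\Phi\theta\|^2+\|\theta\|^2/s\big\}.$$

Given a threshold $E_0$, Lemma 4 constructs a small set $\mathrm{Net}$ that approximates all the vectors $\widehat\theta_{m,s}$ with $E_{m,s}\le E_0$.

The input of the algorithm is a *budget*, meaning a nondecreasing function $b$ on $\{1,\dots,T\}$ with $\sqrt{kT}\le b(k)\le T$. For the current pair $(\varepsilon,k)$, set

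$$v=L^2\Big\lceil\sqrt k+\frac{\varepsilon\,b(\lceil k/2\rceil)}{\sqrt k}\Big\rceil,\qquad \tau=\frac{\varepsilon}{L\sqrt v},\qquad \bar\tau=2\sqrt L\,\tau,$$

$$p=kL^4,\qquad q=p\lceil v/k\rceil,\qquad D=\lceil v\sqrt k\rceil,\qquad E_0=2kL^2+3v.$$

---

**Algorithm 1 (AuditElim).** Start with $S=\mathcal A$, $\varepsilon=1/2$, $k=1$ and an empty record. While $\varepsilon\ge1/T$ and $k\le2T$, make the following *attempt*.

1. **Propose.** Let $g$ be the estimate from $(T^2\Sigma_k,\varepsilon/L)$. Add its measurements to the record. No other measurements are ever recorded.

2. **Probe.** For each $i=0,\dots,\lceil\log_2T\rceil$, let $m_i$ be the least $j\le T$ for which $\mathrm{Greedy}(2^{-i}\Sigma_j,\tau)$ has length at least $q$. Put $m_i=T+1$ if there is none. If $m_i\le T$, the first $q$ arms of that sequence form a *probe*. Cut it into blocks of length $p$, draw $L$ blocks independently and uniformly, and apply the residual test to each.

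3. **Cross-check.** Let $h$ be the estimate from $(Q,\bar\tau)$, where
$$Q=\sum_i2^{-i}\Sigma_{m_i-1}+\sum_{\vartheta\in\mathrm{Net}}f_\vartheta f_\vartheta^\top+T^2\Sigma_D.$$

4. **Decide.** If a test fails or $\max_S|g-h|>2\varepsilon$, *reject* and double $k$. Otherwise *accept*: keep the arms with $g(a)\ge\max_Sg-6\varepsilon$, and halve $\varepsilon$.

Afterwards, play any arm of $S$. Stop as soon as $T$ pulls have been made.

---

**The Residual Test.** For a block $(x_1,\dots,x_p)$, let $\Pi$ project $\mathbb R^p$ onto the orthogonal complement of $\{(\langle x_j,\theta'\rangle)_j:\theta'\in\mathbb R^k\}$. Measure each arm of the block at precision $\sigma_1$, where $\sigma_1^2=\sqrt p\,\tau^2/(400L)\le1$, obtaining $z$. The test fails if

$$\|\Pi z\|^2-\sigma_1^2\operatorname{rank}\Pi>p\tau^2/8.$$

### 4.1 Analysis

An attempt costs $\widetilde O(v\sqrt k/\varepsilon^2)$ pulls, whatever the true dimension is. Two ideas explain why such a cheap audit is reliable.

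**Learnable or Detectable.** Fix the true pair $(m,s)$. If its greedy design is short, few arms determine all active rewards, and step 3 estimates them. If the design is long, the rewards along it have a large covariance determinant. They are then exponentially unlikely to lie near a $k$-dimensional model, and step 2 detects the misfit. Since $\Sigma_j$ increases with $j$, one probe per dyadic scale covers every dimension.

**Selection Bias.** The active set depends on $\theta$, so the parameter need not look generic on the surviving arms. We handle this by separating proposals from audits. The proposals reveal $\widetilde O(k)$ Gaussian linear measurements, and the audits affect the future only through $O(\log T)$ verdicts. For each fixed sequence of verdicts the posterior is exactly Gaussian. Its mean can still create an unusually good arm, but $\mathrm{Net}$ approximates every plausible mean, so step 3 accounts for this.

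For a budget $b$, define

$$\Psi_b(m,u)=b(m)+\max_{1\le k\le m/2}\frac{T\min\{u\sqrt k,\,m\}}{b(k)},$$

where an empty maximum is zero.

**Theorem 2.** *Run AuditElim with budget $b$ on any finite action set. For every $m\le T$, $s\in(0,1]$ and $u\ge1$, there is a set $\mathcal E$ with $\mu_{m,s}(\mathcal E)\le e^{-u}$ such that every admissible $\theta\in\mathbb R^m\setminus\mathcal E$ satisfies*

$$R_T(\theta)=\widetilde O\big(\Psi_b(m,u)\big).$$

*If $u\ge m$, then $\mathcal E$ can be taken to be empty.*

The budget $b(k)=\sqrt{kT}$ gives (1). More generally, for $\beta\in[1/2,1)$ the budget $b(k)=\max\{T^\beta,\sqrt{kT}\}$ gives

$$\widetilde O\Big(T^\beta+\sqrt{mT}+\min\{u\sqrt T,\ mT^{1-\beta}\}\Big).$$

At $u=m$ these bounds trace out the whole Pareto frontier of Zhu and Nowak (2022). The next theorem shows that varying the budget exhausts what is achievable.

**Theorem 3.** *For every algorithm, with profile $\mathcal R$, there is a budget for which the profile of AuditElim is $\widetilde O(\mathcal R(m,u))$, simultaneously for all $L^3\le m\le T$ and $u\ge L^3$.*

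In this range, the Pareto optimal profiles are therefore all of the form $\min\{T,\Psi_b\}$, up to logarithms.

**Corollary 1.**

*(a) Theorem 2 holds with $\mu_{m,s}$ replaced by the uniform distribution on any centered sphere of radius at most $\sqrt m$ in $\mathbb R^m$.*

*(b) Let $b(k)=\sqrt{kT}$. Take any $\theta_0\in\mathbb R^m$ with $\|\theta_0\|\le1/2$, and draw $\theta\sim\mathcal N(\theta_0,\rho^2P_m)$ with $0<\rho\le1/L$. With probability at least $1-2/T$,*

$$R_T(\theta)=\widetilde O\big((\sqrt m+\rho^{-2})\sqrt T\big).$$

By (b), every worst-case instance is solved at the oracle rate after a random perturbation that moves each mean reward by $\widetilde O(m^{-1/4})$.

### 4.2 Removing Isotropy

Later coefficients are often smaller than earlier ones, by an unknown amount. The following extension allows, for example, an arbitrary unknown variance on each dyadic block of coordinates.

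**Theorem 4.** *Let $\Lambda_1,\dots,\Lambda_J\succeq0$ be known, with $\sum_j\Lambda_j\preceq I$. A variant of AuditElim satisfies Theorem 2, up to a factor $\operatorname{poly}(J)$, with $\mu_{m,s}$ replaced by any law $\mathcal N(0,\sum_js_j\Lambda_j)$ supported on $\mathbb R^m$. The weights $s_j\in[0,1]$ and the dimension $m$ need not be known.*

## 5 DISCUSSION

The polynomial price of model selection in fixed-action linear bandits is paid on only an $e^{-\sqrt{d_\star}}$ fraction of the parameters. Avoiding it elsewhere costs only logarithmic factors in the worst case.

The results have limits. Our logarithmic factors are large, and we make no claim of practicality. The lower bound uses specially constructed action sets, so a particular action set may be easier. The analysis also relies on repeated pulls and on Gaussian conditioning. We do not know the corresponding frontier for changing action sets, or for an arbitrary unknown decreasing sequence of coefficient variances.

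## A OMITTED PROOFS FOR SECTION 3

### A.1 The Construction

Replacing $u$ by $\min\{u,m\}$ preserves the hypotheses and the claimed bounds, so assume $u\le m$. Fix $k\le m/2$, integers $200\le M\le m-k$ and $1\le N\le T$, and $0<\Delta\le1/10$. Put

$$s=\Delta^2,\qquad\lambda=\sqrt{50/u}\le1/L.$$

The noise is standard Gaussian.

We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008). For an absolute constant $C$, if $n\ge Cr\log(eM)$, there are $M$ unit vectors in $\mathbb R^n$ such that any $r$ or fewer of them have a Gram matrix with spectrum in $[1/2,3/2]$. If $k\ge2L$, take such vectors $x_1,\dots,x_M\in\mathbb R^{k-1}$ with $r=\lfloor k/L\rfloor$. Otherwise take $x_j=0$.

The action set consists of two *safe* arms $\pm e_1$ and $M$ *risky* arms

$$a_j=(0,\ x_j/L,\ \lambda e_j)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{m-k}.$$

We compare three experiments:

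- Under $\mathbb P$, $\theta\sim\mu_{k,s}$.
- Under $\mathbb Q$, $\theta\sim\mu_{m,s}$.
- Under $\mathbb Q_j$, $\theta$ is a sample from $\mu_{m,s}$ shifted by $(5\Delta/\lambda)e_{k+j}$. The shift raises the mean of $a_j$ by $5\Delta$ and affects no other arm.

Interrupt the algorithm if it is about to make risky pull number $N+1$, and let $G$ be the event that this does not happen. If it finishes with fewer than $N$ risky pulls, add fictitious pulls of $a_1$ to reach $N$. The divergences below refer to this truncated history.

### A.2 The Background Cannot Be Detected

**Lemma 1.** *If $\sqrt k\le u$, $M\le u\sqrt k$ and $N\Delta^2\le M/L^5$, then $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=O(1/L)$.*

*Proof.* Condition on $\theta_1$, on the reward sequences of the safe arms, and on the algorithm's randomness. These have the same law in both experiments and are independent of everything else. The history is then determined by the risky rewards $y_1,\dots,y_N$, observed at indices $j_1,\dots,j_N$.

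*Whitening.* Under $\mathbb P$, the conditional law of $y_t$ is $\mathcal N(\sum_{i<t}\alpha_{ti}y_i,\nu_t^2)$, with coefficients that depend only on $j_1,\dots,j_t$. Set

$$\zeta_t=\frac{y_t-\sum_{i<t}\alpha_{ti}y_i}{\nu_t},\qquad\phi_t=\frac{e_{j_t}-\sum_{i<t}\alpha_{ti}e_{j_i}}{\nu_t}\in\mathbb R^M.$$

Under $\mathbb P$, $\zeta_t$ is conditionally standard normal. Under $\mathbb Q$, the background $\gamma=(\lambda\theta_{k+j})_{j\le M}$ has law $\mathcal N(0,\omega^2I)$ with $\omega=\lambda\Delta$. Given $\gamma$ and the past, $\zeta_t\sim\mathcal N(\langle\phi_t,\gamma\rangle,1)$.

Let $A$ be the matrix with rows $e_{j_t}$, and $X$ the matrix with rows $x_j$. The map $y\mapsto\zeta$ is the Cholesky whitening of $I+(\Delta/L)^2AXX^\top A^\top$. Hence

$$F:=\sum_t\phi_t\phi_t^\top=A^\top\big(I+(\Delta/L)^2AXX^\top A^\top\big)^{-1}A.$$

In particular $\operatorname{tr}F\le N$. If $n_j$ counts the pulls of $a_j$, then

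$$z^\top Fz=\min_\beta\Big\{\sum_jn_j\big(z_j-\langle x_j,\beta\rangle\big)^2+\frac{L^2}{\Delta^2}\|\beta\|^2\Big\}.$$

*A pathwise bound.* We claim that

$$\|F\|_{\rm op}\le\kappa:=16LN/k+2L^2/\Delta^2.$$

For $k<2L$ this follows from the trace bound. Otherwise, let $\|z\|=1$. Fewer than $r$ indices have $n_j>N/r$. By restricted isometry, some $\beta$ with $\|\beta\|^2\le2$ satisfies $\langle x_j,\beta\rangle=z_j$ at all of them.

On the remaining indices, the numbers $rn_j/N$ lie in $[0,1]$ and sum to at most $r$. They are therefore a convex combination of indicators of sets of size at most $r$. So these indices contribute at most $3N/r$ to $\sum n_j\langle x_j,\beta\rangle^2$, and at most $N/r$ to $\sum n_jz_j^2$. This gives $z^\top Fz\le8N/r+2L^2/\Delta^2\le\kappa$.

*The divergence.* Let $\widehat\gamma_t$ and $V_t\preceq\omega^2I$ be the posterior mean and covariance of $\gamma$ under $\mathbb Q$. Put $w_t=\phi_t^\top V_{t-1}\phi_t$. Given the past, $\zeta_t\sim\mathcal N(\langle\phi_t,\widehat\gamma_{t-1}\rangle,1+w_t)$ under $\mathbb Q$. The chain rule gives

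$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac12\,\mathbb E\sum_t\langle\phi_t,\widehat\gamma_{t-1}\rangle^2+\frac14\,\mathbb E\sum_tw_t^2.$$

Since $w_t\le\omega^2\|\phi_t\|^2\le\omega^2\kappa$, we have $\sum_tw_t^2\le\omega^4\kappa N$.

For the first sum we use the Rademacher–Menshov decomposition. The martingale $\widehat\gamma_t$ starts at zero and satisfies

$$\mathbb E\|\widehat\gamma_N\|^2=\mathbb E\sum_t\frac{\|V_{t-1}\phi_t\|^2}{1+w_t}\le\omega^4N.$$

Let $\delta_I$ be its increment over a dyadic interval $I\subseteq\{1,\dots,N\}$. There are at most $L$ dyadic levels, and $\widehat\gamma_{t-1}$ is a sum of at most $L$ such increments. By Cauchy–Schwarz, on every path,

$$\sum_t\langle\phi_t,\widehat\gamma_{t-1}\rangle^2\le L\sum_I\delta_I^\top F\delta_I\le L\kappa\sum_I\|\delta_I\|^2.$$

Increments on one level are orthogonal in expectation. The right side therefore has mean at most $L^2\kappa\omega^4N$, and this also bounds the divergence.

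Finally, the hypotheses give $\omega^2N\le50\sqrt k/L^5$ and $\omega^2\kappa\le101L^2/\sqrt k$. Thus $L^2\kappa\omega^4N=O(1/L)$. ∎

### A.3 Proof of Theorem 1

*Planting a good arm.* We first show that

$$\mathbb Q(G)\ge0.39\ \text{ and }\ N\Delta^2\le M/L\quad\Longrightarrow\quad\mathcal R(m,u)\ge\Delta T/20.\tag{5}$$

This step begins with the averaging argument also used by Zhu and Nowak (2022). Choose $j$ with $\mathbb E_{\mathbb Q}n_j\le N/M$. Then $\mathbb Q(n_j>T/2)\le2/M\le0.01$. Conditioning on the unshifted parameter gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_j)\le\frac{25\Delta^2N}{2M}=O(1/L).$$

By Pinsker's inequality, $\mathbb Q_j(G,\ n_j\le T/2)\ge0.37$.

Each risky mean has standard deviation at most $\sqrt2\Delta/L$. So with $\mathbb Q_j$-probability at least $0.99$, every risky mean is within $\Delta/20$ of its expectation, $|\theta_1|\le3\Delta$, and $\|\theta\|\le T$. Such a $\theta$ is admissible, and $a_j$ beats every other arm by at least $\Delta$.

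Hence, with probability at least $0.36$, $\theta$ is admissible and the realized sum of gaps is at least $\Delta T/2$. The set

$$\mathcal E=\{\theta\text{ admissible}:R_T(\theta)\ge\Delta T/20\}$$

contains every admissible $\theta$ for which this event has conditional probability at least $0.1$. Therefore $\mathbb Q_j(\theta\in\mathcal E)\ge1/4$.

The likelihood ratio of the shifted Gaussian has second moment $e^{25/\lambda^2}=e^{u/2}$ under $\mu_{m,s}$. By Cauchy–Schwarz, $\mu_{m,s}(\mathcal E)\ge e^{-u/2}/16>e^{-u}$. This proves (5).

*Proof of (2).* Take $k=1$, $M=m-1$, $N=T$ and $\Delta=\sqrt{M/(LT)}$. The event $G$ is certain, so (5) applies.

*Proof of (3).* Let $B=\mathcal R(k,1)$, and take

$$M=\Big\lfloor\frac{\min\{u\sqrt k,m\}}2\Big\rfloor,\qquad\Delta=\frac{\min\{1,M/B\}}{L^6},\qquad N=\min\Big\{T,\Big\lfloor\frac M{L^5\Delta^2}\Big\rfloor\Big\}.$$

If $N=T$, then $G$ is certain and (5) applies. Otherwise $N+1\ge LB/\Delta$.

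With $\mathbb P$-probability at least $0.9$, the parameter is admissible, $|\theta_1|\ge\Delta/10$, and every risky mean is at most $\Delta/20$. With probability at least $0.9-1/e>1/2$, it also satisfies $R_T(\theta)\le B$. For such $\theta$ each risky pull costs at least $\Delta/20$. By Markov's inequality, interruption then has probability at most $20B/(\Delta(N+1))\le1/5$.

Thus $\mathbb P(G)\ge0.4$. Lemma 1 and Pinsker's inequality give $\mathbb Q(G)\ge0.39$, and (5) yields (3). ∎

**Remark.** The proof remains valid for any smaller $\Delta$. Capping $\Delta$ at $1/(L\sqrt m)$ makes $\|\theta\|\le1$ with probability close to one. Under that stricter normalization, Theorem 1 therefore holds with its bounds capped at $T/(20L\sqrt m)$.

## B OMITTED PROOFS FOR SECTION 4

Write $f=f_\theta$. Every rank, length and variance ratio whose logarithm is taken below is at most a fixed power of $TL$. Its binary logarithm is therefore at most $L$.

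We use the following bounds of Laurent and Massart (2000). For $Z\sim\chi_n^2$ and $x>0$,

$$\Pr\big(|Z-n|>2\sqrt{nx}+2x\big)\le2e^{-x},\qquad\Pr(Z>2n+3x)\le e^{-x}.\tag{6}$$

### B.1 Gaussian Measurements

**Lemma 2.** *For $\sigma\le1$, a fixed number of pulls of $a$, between $\sigma^{-2}$ and $\widetilde O(\sigma^{-2})$, produces a variable within total variation $T^{-3}$ of $\mathcal N(f(a),\sigma^2)$.*

*Proof.* A *batch mean* averages $\lceil2L^3/\sigma^2\rceil$ pulls. It is within $\sigma/L$ of $f(a)$ except with probability $2e^{-L}$. Take one batch mean $\bar y_0$, put $\eta=(f(a)-\bar y_0)/\sigma$, and condition on a value with $|\eta|\le1/L$.

In one *trial*, draw $z\sim\mathcal N(0,1)$ and take fresh batch means $\bar y_1,\dots,\bar y_L$. Put $\eta_i=(\bar y_i-\bar y_0)/\sigma$ and

$$W=\sum_{r=0}^L\frac{H_r(z)}{r!}\,\eta_1\cdots\eta_r,$$

where the Hermite polynomials are defined by $\sum_rH_r(z)t^r/r!=e^{zt-t^2/2}$. The trial succeeds with probability $W/2$, clipped to $[0,1]$.

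Each $\eta_i$ has mean $\eta$ and second moment at most one. By orthogonality of the $H_r$, we have $\mathbb EW^2\le e$. Also, $\mathbb E[W\mid z]$ is within $e^{-L}$ of $e^{z\eta-\eta^2/2}$ in root mean square.

Next, $\sum_r|H_r(z)|t^r/r!\le e^{|z|t+t^2/2}$ for $t\ge0$. Hence $W\in[0,2]$ whenever $|z|\le2\sqrt L$ and all $|\eta_i|\le2/L$. This fails with probability at most $(2L+2)e^{-L}$.

By Cauchy–Schwarz, a trial is thus within total variation $e^{-L/3}$ of one that succeeds with probability $1/2$ and, on success, has $z\sim\mathcal N(\eta,1)$. Run $L$ trials and return $\bar y_0+\sigma z$ from the first success, or $\bar y_0$ if there is none. The total error is at most $2e^{-L}+Le^{-L/3}+2^{-L}\le T^{-3}$. ∎

At most $T$ measurements are completed within the horizon. Making them exactly Gaussian therefore changes the regret of an admissible parameter by less than one. We assume exact measurements from now on. We also let the algorithm run to the end of its loop, while counting regret only on the first $T$ pulls.

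### B.2 Designs, Nets and Tests

For a sequence $U$ of arms, let $C_U$ be the corresponding submatrix of $C$, and put $\mathcal I(C,U)=\log_2\det(I+C_U/\tau^2)$. This quantity is monotone and subadditive over positive semidefinite $C$.

**Lemma 3.** *Let $X=\mathrm{Greedy}(C,\tau)$.*

*(a) Every subsequence $U$ of $X$ has $\mathcal I(C,U)\ge|U|$.*

*(b) $C$ is the sum of two positive semidefinite matrices, one of rank at most $|X|$ and one with diagonal at most $\tau^2$.*

*(c) Suppose $C=C'+C''$ with $C',C''\succeq0$, $\operatorname{rank}C'\le r$, and the diagonal of $C''$ at most $\tau^2/4$. If $r\ge1$ and $\max_aC_{aa}/\tau^2$ are bounded by a fixed power of $TL$, then $|X|<2rL$.*

*Proof.* Solving the minimization gives

$$\operatorname{var}(a\mid X)=C_{aa}-C_{aX}(C_X+\tau^2I)^{-1}C_{Xa}.$$

This is the diagonal of a positive semidefinite Schur complement, which proves (b).

It also gives $\mathcal I(C,U)=\sum_i\log_2(1+\operatorname{var}(u_i\mid u_{<i})/\tau^2)$. Deleting earlier arms can only increase a variance, so each term is at least one. This proves (a).

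For (c), a prefix $U$ of length $2rL$ would satisfy

$$2rL\le\mathcal I(C',U)+\mathcal I(C'',U)\le rL+\frac{2rL}{4\ln2}<2rL,$$

a contradiction. ∎

**Lemma 4.** *From the record one can compute a set $\mathrm{Net}$ of $\widetilde O(E_0)$ vectors, each of squared norm at most $2E_0$, with the following property. If $m\le T$, $s\in[1/T,1]$ and $E_{m,s}\le E_0$, then some $\vartheta\in\mathrm{Net}\cap\mathbb R^m$ satisfies*

$$\|\widehat\theta_{m,s}-\vartheta\|\le3E_0^{1/4}\sqrt s.$$

*Proof.* Let $\rho=E_0^{-1/4}$, and let $s'$ range over the powers of $(1+\rho)^{-1}$ in $[1/T,1]$. For each $s'$ and each integer $1\le j\le\lceil\sqrt{E_0}\rceil$, include $\widehat\theta_{m',s'}$ for the least $m'\le T$ with $E_{m',s'}\le j\sqrt{E_0}$, if there is one. The bounds on size and norm are immediate.

Given $(m,s)$, choose a grid point with $s\le s'\le(1+\rho)s$. The normal equations on $\mathbb R^m$ give

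$$\widehat\theta_{m,s'}-\widehat\theta_{m,s}=(1/s-1/s')\big(P_m\Phi^\top\Phi P_m+I/s'\big)^{-1}\widehat\theta_{m,s}.$$

The norm of this vector is at most $\rho\|\widehat\theta_{m,s}\|\le\rho\sqrt{sE_0}=E_0^{1/4}\sqrt s$.

Since $E_{m,s'}\le E_0$, the choice $j=\max\{1,\lceil E_{m,s'}/\sqrt{E_0}\rceil\}$ yields an included vector with $m'\le m$ and $E_{m',s'}-E_{m,s'}\le\sqrt{E_0}$. Strong convexity of the objective on $\mathbb R^m$ gives

$$\|\widehat\theta_{m',s'}-\widehat\theta_{m,s'}\|^2\le s'(E_{m',s'}-E_{m,s'})\le2s\sqrt{E_0}.$$

Add the two distances. ∎

**Lemma 5.** *Let $C\succeq0$ be a $t\times t$ matrix with diagonal at most one and $\log_2\det(I+C/\tau^2)\ge t$. Let $z$ be Gaussian with any mean and covariance $C-C_1$, where $C_1\succeq0$ has rank at most $n$. Let $\Pi$ be an orthogonal projection of corank $j$. If $\log_2(1+t/\tau^2)\le L$ and $(n+j)L\le t/4$, then*

$$\Pr\big(\|\Pi z\|^2\le t\tau^2/4\big)\le e^{-t/8}.$$

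*Proof.* Let $V=\Pi(C-C_1)\Pi$. By interlacing, the $i$-th largest eigenvalue of $V$ is at least the $(i+n+j)$-th largest of $C$. Every eigenvalue of $C$ is at most $t$, so

$$\log_2\det(I+V/\tau^2)\ge t-(n+j)L\ge3t/4.$$

The Gaussian integral gives $\mathbb Ee^{-\|\Pi z\|^2/(2\tau^2)}\le\det(I+V/\tau^2)^{-1/2}$ for every mean. By Markov's inequality, the probability is at most $e^{t/8}2^{-3t/8}\le e^{-t/8}$. ∎

Call a block $U$ *loud* if its vector $f_U$ of mean rewards satisfies $\|\Pi f_U\|^2>p\tau^2/4$.

**Lemma 6.** *Except with probability $4e^{-L}$, the residual test passes if $\Pi f_U=0$ and fails if $U$ is loud.*

*Proof.* Let $r=\|\Pi f_U\|$. With $\xi$ standard Gaussian, the statistic equals

$$r^2+2\sigma_1\langle\Pi f_U,\xi\rangle+\sigma_1^2\big(\|\Pi\xi\|^2-\operatorname{rank}\Pi\big).$$

By the Gaussian tail bound and (6), except with probability $4e^{-L}$ it differs from $r^2$ by at most

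$$2\sigma_1r\sqrt{2L}+\sigma_1^2(2\sqrt{pL}+2L)\le r^2/4+12L\sqrt p\,\sigma_1^2=r^2/4+0.03\,p\tau^2.$$

Both claims follow. ∎

**Lemma 7.** *There are at most $2\log_2T+2$ attempts. During an attempt at $(\varepsilon,k)$, the record has at most $kL^2$ rows, and the number of pulls is*

$$\widetilde O\big(v\sqrt k/\varepsilon^2\big)=\widetilde O\big(k/\varepsilon^2+b(\lceil k/2\rceil)/\varepsilon\big).$$

*Proof.* Every attempt halves $\varepsilon$ or doubles $k$, which gives the first claim. By Lemma 3(c), a proposal measures fewer than $2kL$ arms. Since $k$ never decreases, the record has at most $kL^2$ rows.

At most $L^2$ blocks are tested, each at cost $\widetilde O(p/\sigma_1^2)=\widetilde O(v\sqrt k/\varepsilon^2)$.

By Lemma 3(b), each $2^{-i}\Sigma_{m_i-1}$, restricted to $S$, splits into a part of rank less than $q$ and a part with diagonal at most $\tau^2$. So $Q$ splits into a part with diagonal at most $L\tau^2=\bar\tau^2/4$ and a part of rank at most

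$$Lq+|\mathrm{Net}|+D=\widetilde O(v\sqrt k).$$

By Lemma 3(c), step 3 measures $\widetilde O(v\sqrt k)$ arms. ∎

### B.3 The Audit Is Rarely Deceived

Let $c_a$ denote the vectors from (4) for the cross-check, so that $c_a^\top Qc_a\le\bar\tau^2$. Call an attempt *deceptive* if both of the following hold:

- In every probe, fewer than half of the blocks are loud.
- $\max_{a\in S}|\langle c_a,f\rangle|>\varepsilon/2$.

**Lemma 8.** *Let $m\le T$, $s\in[1/T,1]$, $u\ge1$ and $\theta\sim\mu_{m,s}$. The probability that some attempt with $v\ge uL$ is deceptive is at most $e^{-u}/T$.*

*Proof.* *Fixing the verdicts.* Draw the noise of all proposals in advance. A *script* is a sequence of verdicts, accept or reject, that could precede an attempt. There are at most $8T^2$ scripts.

For each script, consider the run that makes only proposals and eliminations, obeys the scripted verdicts, and ends after the next proposal. Every attempt of the actual algorithm has the same active set and record as the final attempt of one scripted run. The probes and the vectors $c_a$ are determined by the script and the record. It therefore suffices to show that the final attempt of each scripted run is deceptive with probability at most $(2K+1)e^{-v}$, because

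$$8T^2(2K+1)e^{-uL}\le e^{-u}/T.$$

Fix a script. Then $\varepsilon$, $k$ and $v$ are deterministic, and each row of $\Phi$ is determined by the earlier entries of $y$. Given the record, $\theta$ is Gaussian with mean $\widehat\theta_{m,s}$ and covariance $V\preceq sP_m$. Moreover, $sP_m-V$ has rank at most $kL^2$.

Let $i=\lceil\log_2(1/s)\rceil$, so that $2^{-i}\le s<2^{1-i}$.

*Case 1: $m\ge m_i$.* Then $s\Sigma_m\succeq2^{-i}\Sigma_{m_i}$. By Lemma 3(a), every union $U$ of blocks of the $i$-th probe has $\mathcal I(s\Sigma_m,U)\ge|U|$.

Condition on the record and apply Lemma 5 to $f_U$, taking $\Pi$ to be the direct sum of the projections of the blocks. Here $n\le kL^2$ and $j\le k|U|/p$. Since $|U|\ge p=kL^4$, the hypothesis $(n+j)L\le|U|/4$ holds. So the probability that no block of $U$ is loud is at most $e^{-|U|/8}$.

Deception requires such a union with $|U|\ge q/2$. As $q\ge vL^4$, its probability is at most

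$$2^{q/p}e^{-q/16}\le e^{-v}.$$

*Case 2: $m<m_i$.* Then $s\Sigma_m\preceq2Q$. Hence, for all $\eta\in\mathbb R^m$,

$$s\,c_a^\top\Sigma_mc_a\le2\bar\tau^2,\qquad|\langle c_a,f_\eta\rangle|\le\bar\tau\sqrt{2/s}\,\|\eta\|.\tag{7}$$

The quantity $E_{m,s}=y^\top(I+s\Phi P_m\Phi^\top)^{-1}y$ is the sum of the squared standardized one-step prediction errors of the record. Each such error is standard normal given the past, and there are at most $kL^2$ of them. By (6), $E_{m,s}\le E_0$ except with probability $e^{-v}$.

In that event, take $\vartheta$ from Lemma 4 and write

$$\theta=\vartheta+(\widehat\theta_{m,s}-\vartheta)+(\theta-\widehat\theta_{m,s}).$$

We bound the three contributions to $|\langle c_a,f\rangle|$.

- The first is at most $\bar\tau$, because $f_\vartheta f_\vartheta^\top\preceq Q$.
- The second is at most $3\sqrt{2v}\,\bar\tau$, by (7) and $E_0\le v^2$.
- Given the record, the third comes from a centered Gaussian with variance at most $2\bar\tau^2$, by (7). Except with probability $2Ke^{-v}$, it is at most $2\sqrt v\,\bar\tau$ for all $a$.

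The total is at most $8\sqrt v\,\bar\tau=16\varepsilon/\sqrt L\le\varepsilon/2$. The attempt is then not deceptive. ∎

### B.4 Proof of Theorem 2

If $s<1/T$ and $u<m$, then (6) gives $\|\theta\|^2\le5m/T$ outside a set of measure $e^{-u}$. For such $\theta$, the regret is at most $2T\|\theta\|=O(b(m))$. So assume that $s\ge1/T$ or $u\ge m$.

*The exceptional set.* If $u\ge m$, let $\mathcal E=\emptyset$. Otherwise, let $\mathcal E$ consist of those $\theta$ for which, with probability greater than $1/T$, some attempt with $v\ge uL$ is deceptive. Lemma 8 and Markov's inequality give $\mu_{m,s}(\mathcal E)\le e^{-u}$. Fix an admissible $\theta\in\mathbb R^m\setminus\mathcal E$.

*No deception at coarse accuracy.* Admissibility gives $ff^\top\preceq T^2\Sigma_m$. An attempt with $D\ge m$ therefore has $|\langle c_a,f\rangle|\le\bar\tau\le\varepsilon/2$ for all $a\in S$, and is not deceptive.

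Put $\varepsilon_*=2\Psi_b(m,u)/T\ge\sqrt{m/T}$, and consider an attempt with $\varepsilon\ge\varepsilon_*$. If $k\ge m$, then $D\ge m$. If $k<m$, then $k'=\lceil k/2\rceil\le m/2$, and

$$\varepsilon\,b(k')\ge2\min\{u\sqrt{k'},m\}\ge\min\{u\sqrt k,m\}.$$

Hence $v\ge uL$ or $D\ge m$, and the latter always holds when $u\ge m$. Except with probability $1/T$, no attempt with $\varepsilon\ge\varepsilon_*$ is deceptive.

*Noise.* By (4), Lemma 6 and a union bound, the following hold in all attempts, except with probability $1/T$:

- The noise in every value $g(a)$ and $h(a)$ is at most $\varepsilon/2$.
- Every residual test behaves as in Lemma 6.
- Whenever at least half of the blocks of a probe are loud, a loud block is drawn.

The two failure events contribute $O(1)$ to the regret. Assume that neither occurs.

*The working dimension stays below $2m$.* Suppose $k\ge m$. Then every block has zero residual. By (4), the biases of $g$ and $h$ are at most $\varepsilon/2$, so both are within $\varepsilon$ of $f$ on $S$. The attempt is therefore accepted, and $k$ is not doubled.

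*Eliminations are correct.* Consider an accepted attempt with $\varepsilon\ge\varepsilon_*$. No test failed, so fewer than half of the blocks of each probe are loud. The attempt is not deceptive, so $h$ has bias at most $\varepsilon/2$. Thus $\max_S|h-f|\le\varepsilon$ and $\max_S|g-f|\le3\varepsilon$. By induction, an optimal arm survives and every survivor has gap at most $12\varepsilon$.

*Summing up.* During an attempt with $\varepsilon\ge\varepsilon_*$, every active arm has gap at most $24\varepsilon$. By Lemma 7, the attempt contributes regret

$$\widetilde O\big(m/\varepsilon+b(m)\big)=\widetilde O(b(m)),$$

and there are $O(\log T)$ attempts. Once $\varepsilon<\varepsilon_*$, every active arm has gap at most $24\varepsilon_*$. Since $S$ only shrinks, all later pulls together cost at most $24\varepsilon_*T=48\Psi_b(m,u)$, even if later audits are deceived. ∎

### B.5 Proof of Theorem 3

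Take $b(k)=\min\{T,\max\{\mathcal R(k,1),\sqrt{kT}\}\}$. By Theorem 2, the profile of AuditElim is $\widetilde O(\min\{T,\Psi_b(m,u)\})$. We bound each term of $\Psi_b$.

By (2) and monotonicity, $b(m)\le L\,\mathcal R(m,u)$. A term with $u<\sqrt k$ is at most $u\sqrt T\le\sqrt{mT}$, so (2) covers it too. For a term with $u\ge\sqrt k$, we have $b(k)\ge\mathcal R(k,1)/2$. By (3), the minimum of this term and $T$ is at most $2L^7\mathcal R(m,u)$. ∎

### B.6 Proof of Corollary 1

(a) Let $\theta$ be admissible and $t\in[1-T^{-2},1]$. Then $t\theta$ is admissible, and its mean rewards differ from those of $\theta$ by at most $T^{-2}$. A measurement at precision $\sigma$ uses at least $\sigma^{-2}$ pulls. The divergence between the two runs, within the horizon, is therefore at most $T^{-3}/2$. By Pinsker's inequality, their regrets differ by $O(1)$.

Let $r\le\sqrt m$ be the radius. Under $\mu_{m,r^2/m}$, the direction of $\theta$ is uniform and independent of its norm. The norm lies in $[(1-T^{-2})r,r]$ with probability $\Omega(T^{-2})$.

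Apply Theorem 2 with $uL$ in place of $u$. The fraction of the sphere that is admissible and exceeds the resulting bound by more than $O(1)$ is $O(T^2e^{-uL})\le e^{-u}$. Finally, $\Psi_b(m,uL)\le L\Psi_b(m,u)$.

(b) Take $\mathcal E$ from Theorem 2 with $s=\rho^2$ and $u=\rho^{-2}+2\log T$. By Cauchy–Schwarz,

$$\Pr(\theta\in\mathcal E)\le\big(e^{\|\theta_0\|^2/\rho^2}\mu_{m,s}(\mathcal E)\big)^{1/2}\le1/T.$$

Gaussian tail bounds show that $\theta$ is admissible except with probability $1/T$. ∎

## C ANALYSIS FOR SECTION 4.2

### C.1 The Modified Algorithm

Put $L=\lceil C_0J\log(2JKT)\rceil$, and let $\Gamma_j$ be the matrix with entries $a^\top\Lambda_ja'$. Make two changes to Algorithm 1.

1. Run $\mathrm{Greedy}(2^{-i}\Gamma_j,\tau)$ for all $j\le J$ and $0\le i\le i_{\max}=\lceil\log_2\tau^{-2}\rceil$. Call the pair $(i,j)$ *long* if the sequence has at least $q$ arms, and *short* otherwise. Each long pair supplies a probe. The first sum in $Q$ is replaced by the sum of $2^{-i}\Gamma_j$ over short pairs.

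2. Let $\mathrm{Net}$ list the vectors $\sqrt{JE_0}\,\Lambda_j\phi$, for all $j\le J$ and all rows $\phi$ of $\Phi$.

### C.2 Proof of Theorem 4

There are at most $L$ pairs $(i,j)$, and $|\mathrm{Net}|\le JkL^2$. Hence Lemma 7 still holds. Appendix B.4 then applies, without its separate treatment of small $s$, once we verify the two cases of Lemma 8. Put $\Lambda=\sum_js_j\Lambda_j$ and $\Gamma=\sum_js_j\Gamma_j$.

Suppose first that some long pair has $2^{-i}\le s_j$. Then $\Gamma\succeq2^{-i}\Gamma_j$, and Case 1 applies to its probe with $\Gamma$ in place of $s\Sigma_m$.

Otherwise, every pair with $2^{-i}\le s_j$ is short. Each pair $(i_{\max},j)$ is also short, because its greedy sequence is empty. So for each $j$, some short pair has $s_j\le2^{1-i}$. This gives $\Gamma\preceq2Q$.

The posterior mean is $\Lambda\Phi^\top z$ with $z=(I+\Phi\Lambda\Phi^\top)^{-1}y$. As in Case 2, $\|z\|^2\le y^\top z\le E_0$ except with probability $e^{-v}$. The posterior mean is then a linear combination of $\mathrm{Net}$ with coefficients $s_jz_\phi/\sqrt{JE_0}$, whose squares sum to at most one. By Cauchy–Schwarz and the definition of $Q$, it contributes at most $\bar\tau$ to $|\langle c_a,f\rangle|$.

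The posterior fluctuation of $\langle c_a,f\rangle$ has variance at most $c_a^\top\Gamma c_a\le2\bar\tau^2$. Except with probability $2Ke^{-v}$, it is at most $2\sqrt v\,\bar\tau$ for all $a$. The total is at most $\varepsilon/2$, so the attempt is not deceptive. ∎
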